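\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\SF}{\mathcal{S}_{\mathcal F}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{algorithm}[Theorem]{Algorithm}

\title{Fast classification rates with a reject option\\ by an exchange argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bousquet and Zhivotovskiy proved that a learner who may abstain at cost $\frac12-p$ can compete with any class of VC dimension $d$ at the rate $(d\log\frac nd+\log\frac1\delta)/(np)$, with probability $1-\delta$ and for every distribution. We give an elementary one-page proof. The learner picks the two classifiers that minimize the sum of their empirical risks minus $p$ times their empirical disagreement, and abstains where they differ. Exchanging each of the two in turn for the best classifier in the class produces exactly the term that cancels the variance in a Bernstein-type bound. No set of almost empirical risk minimizers is needed, and the learner knows neither $d$ nor $\delta$.

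We also give a direct proof of their second theorem, on fast rates without abstention under Massart's noise and misspecification. Empirical risk minimization over an enlarged class attains that rate without knowing the margin parameter.
\end{abstract}

\section{Introduction}

Let $\F$ be a class of $\{0,1\}$-valued functions of VC dimension $d$, and let $f^*$ minimize the risk $R(f)=\Pr(f(X)\ne Y)$ over $\F$. From $n$ independent copies of $(X,Y)$, empirical risk minimization (ERM) finds a classifier $\widehat f$ such that, with probability at least $1-\delta$,
\[
R(\widehat f)-R(f^*)\lesssim\sqrt{\frac{d+\log\frac1\delta}{n}}.
\]
No learner does better in the worst case (see \cite{BBL05}). The usual route to rates of order $1/n$ restricts the noise and requires the Bayes classifier to lie in $\F$ \cite{MN06}.

Bousquet and Zhivotovskiy \cite{BZ21} discovered that both restrictions can be dropped in Chow's model \cite{Chow70}. There a classifier $u$ may output the symbol $*$ instead of a label, and its risk is
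\[
R^p(u)=\Pr\bigl(u(X)=1-Y\bigr)+\Bigl(\frac12-p\Bigr)\Pr\bigl(u(X)=*\bigr).
\]
Thus $p$ is the discount that abstention earns over a coin toss. Their main theorem says that some learner achieves $R^p(u)-R(f^*)\lesssim (d\log\frac nd+\log\frac1\delta)/(np)$. We prove the same guarantee, under the same hypotheses, with a different and simpler learner. The only outside result in the proof, beyond the inequalities of Jensen and Markov, is the classical bound on the growth function.

\subsection{Known Proofs}

\paragraph{The original argument.}
The learner of \cite{BZ21} computes an ERM $\widehat g$ on half of the sample, together with a set of almost minimizers whose threshold depends on $d$ and $\delta$. On the other half it selects a midpoint between $\widehat g$ and a member of this set, and it reads the value $\frac12$ as $*$. The proof shows that the set contains $f^*$, and bounds both the risks of its members and the error of the second stage in terms of its random diameter. These errors are balanced against a gain from the strong convexity of an $\ell_q$ loss that encodes $R^p$. The probabilistic tools are ratio-type VC inequalities and Talagrand's inequality.

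\paragraph{Later simplifications.}
The simplest earlier proof that we know is due to Puchkin and Zhivotovskiy \cite{PZ21}. Their mid-point algorithm does not split the sample. It retains the set of almost minimizers, and the analysis still places $f^*$ in this set, uses uniform bounds for distances, excess risks and Chow's risk, and balances terms in the empirical diameter. For finite dictionaries, Kanade, Rebeschini and Va\v{s}kevi\v{c}ius \cite{KRV22} show that the same kind of estimator satisfies an offset condition, and then apply a general concentration theorem for offset processes. Table~\ref{tab} compares the arguments for VC classes.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & \cite{BZ21} & \cite{PZ21} & Algorithm \ref{alg:pair}\\
\hline
Parameters used by the learner & $p,d,\delta$ & $p,d,\delta$ & $p$\\
Minimization stages & two & two & one\\
Sample splitting & yes & no & no\\
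Almost minimizers and their diameter & yes & yes & no\\
Uniform deviation bounds applied & several & several & one\\
\hline
\end{tabular}
\caption{Three proofs of the fast rate with a reject option.}
\label{tab}
\end{table}

\subsection{Our Approach}

\begin{enumerate}
\item \textbf{Disagreement is rewarded.} Let $f\diamond g$ predict the common value of $f$ and $g$ where they agree, and abstain elsewhere. These are the midpoints of \cite{BZ21}, which come from Mendelson \cite{Men19}. Where $f$ and $g$ differ, exactly one of them errs, so
\begin{equation}\label{eq:identity}
R^p(f\diamond g)=\frac{R(f)+R(g)}2-p\,\Pr\bigl(f(X)\ne g(X)\bigr).
\end{equation}
\item \textbf{Training with half of the reward.} We minimize the empirical version of \eqref{eq:identity} over all pairs, with $p/2$ in place of $p$. This is the $Q$-aggregation criterion \cite{Rig12,DRZ12,LR14}, restricted to equal weights on two functions.
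\item \textbf{Exchanging one member at a time.} We compare the optimal pair $(f,g)$ with $(f^*,g)$ and with $(f,f^*)$. These competitors collect a reward for disagreeing with $f^*$. Beating both therefore leaves a surplus proportional to the distances from $f$ and $g$ to $f^*$, and the same distances bound the variance. This step replaces the whole localization argument.
\end{enumerate}

\subsection{Structure of the Paper}

Section~\ref{sec:reject} states the main theorem and gives the algorithm, along with a variant that also matches the rates of ERM. Section~\ref{sec:mis} states the result on misspecified models. Section~\ref{sec:proof} contains the entire proof of the main theorem. The other two results are proved in Section~\ref{sec:rest}, and Section~\ref{sec:related} discusses where the ideas come from.

\subsection{Notation and Setup}

The sample $Z_i=(X_i,Y_i)$, $i\le n$, is drawn independently from an arbitrary distribution $P$ on $\X\times\{0,1\}$. We write $P\psi$ and $P_n\psi$ for the true and empirical means of a function $\psi$. For a binary $f$ let $\ell_f(x,y)=|f(x)-y|$, so that $R(f)=P\ell_f$, and put $R_n(f)=P_n\ell_f$. We keep the conventions of \cite{BZ21}: the minimizer $f^*$ exists, all suprema and events are measurable, $\lesssim$ hides an absolute constant, and $\log x=\max\{\ln x,1\}$. We assume $d\ge1$, since otherwise $\F$ is a single function.

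The growth function $\SF(m)$ is the largest number of restrictions of $\F$ to $m$ points. The Vapnik--Chervonenkis--Sauer lemma \cite{VC71,Sau72} states that $\SF(m)\le(em/d)^d$ for $m\ge d$. As $\SF(m)\le2^d$ for $m<d$, we have for all $n$
\begin{equation}\label{eq:sauer}
\ln\SF(2n)\lesssim d\log\frac nd .
\end{equation}
Every empirical criterion below takes finitely many values on a given sample, so its minimum is attained. Ties may be broken arbitrarily.

\section{Fast Rates with a Reject Option}\label{sec:reject}

The following is Theorem 2.1 of \cite{BZ21}, with our learner and an explicit constant. We omit $p=0$, where the bound is infinite.

\begin{Theorem}\label{thm:main}
Let $\F$ have VC dimension $d$ and let $p\in(0,\frac12]$. For every distribution $P$ and every $\delta\in(0,1)$, the output $\widehat f_p$ of Algorithm~\ref{alg:pair} satisfies, with probability at least $1-\delta$,
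\[
R^p(\widehat f_p)-R(f^*)\le\frac{32}{np}\ln\frac{\SF(2n)^2}{\delta}\lesssim\frac{d\log\frac nd+\log\frac1\delta}{np}.
\]
\end{Theorem}

The learner does not depend on $\delta$, so a single classifier satisfies the bound at every confidence level.

\subsection{An Algorithm that Rewards Disagreement}

\begin{framed}
\begin{algorithm}\label{alg:pair}
Given $\F$, a sample of size $n$ and $p\in(0,\frac12]$:
\begin{itemize}
\item Find a pair $(\widehat f,\widehat g)\in\F\times\F$ minimizing $R_n(f)+R_n(g)-p\,P_n|f-g|$.
\item Output $\widehat f_p=\widehat f\diamond\widehat g$.
\end{itemize}
\end{algorithm}
\end{framed}

By \eqref{eq:identity}, the criterion is twice the empirical $R^{p/2}$ risk of $f\diamond g$. Minimizing the empirical $R^p$ risk itself would not work.

\begin{Example}\label{ex}
Let $\X$ be a single point, let $\F$ consist of the two constants, and fix $p\in(0,\frac12)$. For large $n$ take $\Pr(Y=1)=\frac12-p-n^{-1/2}$. The minimizer of the empirical $R^p$ risk abstains whenever the frequency of ones lies in $(\frac12-p,\frac12+p)$. By the central limit theorem this has probability bounded away from zero, and the excess risk is then $n^{-1/2}$. Algorithm~\ref{alg:pair} abstains only if the frequency is within $p/2$ of $\frac12$.
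\end{Example}

\subsection{Matching the Rates of ERM}

The learner of \cite{BZ21} has a further property, separate from their main theorem: it retains the rates of ERM when its abstentions are replaced by coin tosses, that is, under $R^0$ (Propositions 2.4 and 2.6 there). Algorithm~\ref{alg:pair} with a fixed $p$ does not, as one sees by taking $\Pr(Y=1)=\frac12-\frac p4$ in Example~\ref{ex}. A square-root reward restores this property. The resulting learner uses $d$ and $\delta$, but not $p$.

\begin{Proposition}\label{prop:erm}
Let $\alpha=\sqrt{(d\log\frac nd+\log\frac1\delta)/n}$. For a suitable absolute constant $c$, let $(\widetilde f,\widetilde g)$ minimize
\[
R_n(f)+R_n(g)-c\,\alpha\sqrt{P_n|f-g|}
\]
over $\F\times\F$, and let $u=\widetilde f\diamond\widetilde g$. With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item[(i)] $R^p(u)-R(f^*)\lesssim\alpha^2/p$ for every $p\in(0,\frac12]$.
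\item[(ii)] $R^0(u)-R(f^*)\lesssim\alpha$.
\item[(iii)] If the Bernstein condition $P|f-f^*|\le B(R(f)-R(f^*))^\beta$ holds for all $f\in\F$, with $B\ge1$ and $\beta\in[0,1]$, then
\[
R^0(u)-R(f^*)\lesssim(B\alpha^2)^{\frac1{2-\beta}}
\quad\text{and}\quad
\Pr(u(X)=*)\lesssim B(B\alpha^2)^{\frac\beta{2-\beta}}.
\]
\end{enumerate}
\end{Proposition}

\section{Fast Rates for Misspecified Models}\label{sec:mis}

In this section abstention is not allowed. Let $\eta(x)=|2\Pr(Y=1\mid X=x)-1|$. Massart's condition \cite{MN06} with parameter $h\in(0,1]$ says that $\eta(X)\ge h$ almost surely. The Bayes classifier $f_B^*$ need not belong to $\F$. The combinatorial diameter $D$ of $\F$ \cite{BU14} is the largest number of points at which two members of $\F$ differ. We take single points of $\X$ to be measurable.

The next bound is that of Theorem 3.2 in \cite{BZ21}.

\begin{Theorem}\label{thm:diam}
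Let $\F$ have VC dimension $d$ and diameter $D<\infty$, and let Massart's condition hold with parameter $h$. For every $\delta\in(0,1)$, the output $\widehat u$ of Algorithm~\ref{alg:hull} satisfies, with probability at least $1-\delta$,
\[
R(\widehat u)-R(f^*)\le\frac{41}{nh}\ln\frac{2^D\SF(2n)^2}{\delta}\lesssim\frac{d\log\frac nd+D+\log\frac1\delta}{nh}.
\]
\end{Theorem}

In \cite{BZ21} this is obtained by running the abstaining learner with $p=h/2$ and filling in its abstentions by majority votes on fresh data. That procedure takes $d$, $\delta$ and $h$ (or a lower bound on $h$) as input. The one below has no parameters.

\begin{framed}
\begin{algorithm}\label{alg:hull}
Given $\F$ and a sample of size $n$:
\begin{itemize}
\item Let $\G$ be the class of all $u$ for which there are $f,g\in\F$ with $u(x)\in\{f(x),g(x)\}$ for every $x\in\X$.
\item Output a minimizer $\widehat u$ of $R_n$ over $\G$.
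\end{itemize}
\end{algorithm}
\end{framed}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{A Uniform Bernstein-Type Bound}

The following lemma is standard in substance (see Section~\ref{sec:related}). We include a complete proof.

\begin{Lemma}\label{lem}
Let $\Psi$ be a class of $[-1,1]$-valued functions with at most $N$ restrictions to any $2n$ points, and let $\gamma\in(0,\frac12]$. With probability at least $1-\delta$, every $\psi\in\Psi$ satisfies
\[
P\psi\le P_n\psi+\gamma P\psi^2+\frac{4}{\gamma n}\ln\frac N\delta .
\]
\end{Lemma}

\begin{proof}
For $s,t\in[-1,1]$ put $K(s,t)=\exp\bigl(\frac\gamma4(t-\gamma t^2-s)\bigr)$ and $\Delta=(t-\frac\gamma2t^2)-(s-\frac\gamma2s^2)$. Then $|\Delta|\le\frac54(|s|+|t|)$, so $\Delta^2\le4(s^2+t^2)$. Since $\cosh x\le e^{x^2/2}$,
\begin{equation}\label{eq:swap}
\frac{K(s,t)+K(t,s)}2=e^{-\gamma^2(s^2+t^2)/8}\cosh\frac{\gamma\Delta}4\le1 .
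\end{equation}
Let $T=\sup_{\psi\in\Psi}(P\psi-\gamma P\psi^2-P_n\psi)$, and let $Z_1',\dots,Z_n'$ be an independent copy of the sample. Jensen's inequality gives
\[
\E\,e^{\gamma nT/4}\le\E\sup_{\psi\in\Psi}\prod_{i=1}^nK\bigl(\psi(Z_i),\psi(Z_i')\bigr).
\]
The right side is unchanged if each $Z_i$ is swapped with $Z_i'$ independently with probability $\frac12$. Fix the $2n$ points, and bound the supremum by the sum over the at most $N$ restrictions of $\Psi$ to them. By independence and \eqref{eq:swap}, each product has mean at most one over the swaps. Hence $\E\,e^{\gamma nT/4}\le N$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{The Exchange Argument}

Let $q_{f,g}=\ell_f+\ell_g-p|f-g|$, so that $(\widehat f,\widehat g)$ minimizes $P_nq_{f,g}$. For $f,g\in\F$ define
\[
\psi_{f,g}=\tfrac14\bigl[(q_{f,g}-q_{f^*,g})+(q_{f,g}-q_{f,f^*})\bigr],
\qquad
w_{f,g}=|f-f^*|+|g-f^*| .
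\]
Neither exchange improves the optimal pair, so $P_n\psi_{\widehat f,\widehat g}\le0$.

Each $q_{f,g}$ takes values in $\{0,1-p,2\}$, so $|\psi_{f,g}|\le1$. Also $\psi_{f,g}=0$ where $f=g=f^*$, and $w_{f,g}\ge1$ elsewhere. Therefore $\psi_{f,g}^2\le w_{f,g}$. The functions $\psi_{f,g}$ have at most $N=\SF(2n)^2$ restrictions to any $2n$ points, because $f^*$ is fixed. By Lemma~\ref{lem} with $\gamma=p/4$, with probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
4P\psi_{\widehat f,\widehat g}\le p\,Pw_{\widehat f,\widehat g}+\frac{64}{np}\ln\frac N\delta .
\end{equation}
On the other hand, expanding the definition gives $4\psi_{f,g}=\ell_f+\ell_g-2p|f-g|-2\ell_{f^*}+p\,w_{f,g}$. By \eqref{eq:identity}, this means that
\begin{equation}\label{eq:exact}
4P\psi_{\widehat f,\widehat g}=p\,Pw_{\widehat f,\widehat g}+2\bigl(R^p(\widehat f_p)-R(f^*)\bigr).
\end{equation}
Comparing \eqref{eq:upper} with \eqref{eq:exact} proves the first inequality of the theorem. The second follows from \eqref{eq:sauer}. \qed

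\section{Remaining Proofs}\label{sec:rest}

\subsection{Proof of Proposition \ref{prop:erm}}

All claims are trivial if $\alpha>1$. So let $\alpha\le1$, which implies $d\le n$ and $\ln n\le d\ln(en/d)$.

We first optimize $\gamma$ in Lemma~\ref{lem}. Let $\Psi$ consist of the functions $\ell_f-\ell_g$ and $\pm|f-g|$ for $f,g\in\F$. Each has square $|f-g|$, and we may take $N=3\SF(2n)^2$, so that $\ln(nN/\delta)\lesssim n\alpha^2$. Apply the lemma with $\gamma=1/k$ and confidence parameter $\delta/n$ for each $k=2,\dots,n+1$. For a given $\psi$ choose $k=\lfloor\sqrt{P\psi^2}/\alpha\rfloor+2$, which is in this range because $\alpha>1/n$. With probability at least $1-\delta$ we obtain
\[
P\psi-P_n\psi\lesssim\alpha\sqrt{P\psi^2}+\alpha^2\qquad\text{for all }\psi\in\Psi .
\]
We work on this event. Taking $\psi=\pm|f-g|$ yields
\begin{equation}\label{eq:roots}
\Bigl|\sqrt{P|f-g|}-\sqrt{P_n|f-g|}\Bigr|\lesssim\alpha .
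\end{equation}
Indeed, if $P|f-g|\ge\alpha^2$ we divide by the sum of the two roots, and otherwise both roots are $\lesssim\alpha$. Taking $\psi=\ell_f-\ell_{f^*}$ and using \eqref{eq:roots}, we find an absolute constant $c$ such that, with $\rho(f,g)=c\alpha\sqrt{P_n|f-g|}$,
\begin{equation}\label{eq:width}
R(f)-R(f^*)\le R_n(f)-R_n(f^*)+\rho(f,f^*)+c\alpha^2\qquad\text{for all }f\in\F .
\end{equation}
This is the constant used by the learner.

Exchanging each member of the optimal pair for $f^*$ gives
\[
R_n(\widetilde f)-R_n(f^*)+\rho(\widetilde g,f^*)\le\rho(\widetilde f,\widetilde g),
\qquad
R_n(\widetilde g)-R_n(f^*)+\rho(\widetilde f,f^*)\le\rho(\widetilde f,\widetilde g).
\]
Put $\Ex=R^0(u)-R(f^*)=\frac12(R(\widetilde f)+R(\widetilde g))-R(f^*)$ and $a=\Pr(u(X)=*)=P|\widetilde f-\widetilde g|$. Adding the two inequalities and using \eqref{eq:width} and then \eqref{eq:roots}, we get
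\[
\Ex\le\rho(\widetilde f,\widetilde g)+c\alpha^2\le C(\alpha\sqrt a+\alpha^2)
\]
for an absolute constant $C$. Claim (i) follows because $R^p(u)-R(f^*)=\Ex-pa$ and $C\alpha\sqrt a-pa\le C^2\alpha^2/(4p)$. Claim (ii) follows from $a\le1$ and $\alpha\le1$.

For (iii), the triangle inequality and the concavity of $t\mapsto t^\beta$ give $a\le2B\Ex^\beta$. Hence either $\Ex^{2-\beta}\lesssim B\alpha^2$ or $\Ex\lesssim\alpha^2\le(B\alpha^2)^{1/(2-\beta)}$. This proves the bound on $\Ex$, and $a\le2B\Ex^\beta$ then gives the bound on $a$. \qed

\subsection{Proof of Theorem \ref{thm:diam}}

We compare $\widehat u$ with a member of $\G$ that differs from $f^*$ only by correcting it.

Define a measure on $\X$ by $\mu(A)=\E[\eta(X)\mathbf 1_A(X)]$, so that $\mu(A)\ge h\Pr(X\in A)$. Let $W=\{f^*\ne f^*_B\}$, and write $A_u=\{u\ne f^*\}$ for a binary $u$. Flipping the prediction of $f^*$ at $x$ lowers the conditional risk by $\eta(x)$ if $x\in W$, and raises it by $\eta(x)$ otherwise. Thus
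\begin{equation}\label{eq:flip}
R(u)-R(f^*)=\mu(A_u)-2\mu(A_u\cap W).
\end{equation}
Choose $f_0\in\F$ such that $m=\mu(A_{f_0}\cap W)$ is at least half of $\sup_{f\in\F}\mu(A_f\cap W)$. Let $v$ equal $f_0$ on $W$ and $f^*$ elsewhere. Then $v\in\G$ does not depend on the sample, $\mu(A_v)=m$, and $R(v)=R(f^*)-m$.

Put $\Ex=R(\widehat u)-R(f^*)$. By the definition of $\G$ we have $A_{\widehat u}\subseteq A_f\cup A_g$ for some $f,g\in\F$, so $\mu(A_{\widehat u}\cap W)\le4m$. By \eqref{eq:flip}, $\mu(A_{\widehat u})\le\Ex+8m$, and therefore
\[
h\,P(\ell_{\widehat u}-\ell_v)^2=h\,P|\widehat u-v|\le\mu(A_{\widehat u})+\mu(A_v)\le\Ex+9m .
\]
On any $2n$ points, a member of $\G$ is determined by the restrictions of two members of $\F$ and by its values at the at most $D$ points where they differ. So Lemma~\ref{lem} applies to $\{\ell_u-\ell_v:u\in\G\}$ with $N=2^D\SF(2n)^2$ and $\gamma=h/9$. Since $R_n(\widehat u)\le R_n(v)$, with probability at least $1-\delta$,
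\[
\Ex+m=R(\widehat u)-R(v)\le\frac{\Ex+9m}9+\frac{36}{nh}\ln\frac N\delta .
\]
The term $m$ cancels, and $\frac98\cdot36\le41$. \qed

\section{Related Work}\label{sec:related}

\paragraph{Aggregation.}
The learners of \cite{BZ21,PZ21} descend from Audibert's star algorithm \cite{Aud07}, the preselection method of Lecu\'e and Mendelson \cite{LM09}, and Mendelson's midpoints \cite{Men19}. For the squared loss, H{\o}gsgaard, Rebeschini and Wegel \cite{HRW26} show that estimators that prune by a threshold cannot be optimal at all confidence levels at once.

The closest relative of Algorithm~\ref{alg:pair} is $Q$-aggregation \cite{Rig12,DRZ12,LR14}. It minimizes, over all mixtures, a weighted average of the empirical risk of the mixture and the mean empirical risk of its components. The idea of holding back part of the gain from mixing to pay for the fluctuations belongs to those papers. Their estimators, including the two-sparse greedy one in \cite{DRZ12}, do not in general have the weights $(\frac12,\frac12)$ that encode abstention, and the analysis in \cite{LR14} uses first-order optimality on the simplex. Our contribution is the observation that two discrete exchanges can do the work of this optimality condition. We are not aware of an earlier use of this argument, or of Algorithm~\ref{alg:hull}, for these problems.

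\paragraph{Offset inequalities.}
We claim no novelty for Lemma~\ref{lem}. Its proof is the double-sample argument of Vapnik and Chervonenkis \cite{VC71}, carried out on exponential moments as in Catoni's transductive bounds \cite{Cat07}. Symmetrization with a negative quadratic term appears in \cite{LRS15,ZH18}, and a version for a single function is \cite[Proposition~1]{LR14}. The inequality $P_n\psi_{\widehat f,\widehat g}\le0$ is an offset condition of the kind studied in \cite{LRS15,KRV22}.

\paragraph{Abstention in other models.}
Fast rates with abstention are known in online prediction \cite{NZ20}, and abstention gives exponential savings in active learning \cite{PZ21}. Jiang \cite{Jia26} determines the minimax rates for Chow's loss in the realizable case.

\paragraph{Computational aspects.}
The proof of Theorem~\ref{thm:main} does not need a global minimum. If no change of a single member lowers the criterion by more than $\tau$, then $P_n\psi_{\widehat f,\widehat g}\le\tau/2$, and the risk bound grows by only $\tau$. The criterion lies in $[0,2]$, so for $\tau=1/(np)$ alternating minimization reaches such a pair after at most $2np\le n$ accepted changes. For a fixed $g$, the best $f$ is a weighted ERM on the sample augmented by the points $(X_i,1-g(X_i))$, each with weight $p$. The rate of Theorem~\ref{thm:main} is therefore attained with $O(n)$ calls to a weighted ERM oracle for $\F$.

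\end{document}
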